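# The vanishing penalty limit of density estimates over two-dimensional manifolds: a universal power-law kernel and the breakdown of cross-validation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The behavior of the density estimator with Laplace–Beltrami regularization is determined as its smoothing parameter λ tends to zero. The results concern the exact estimator, before discretization, on a smooth compact surface. For a fixed sample of interior points, a formula is obtained whose relative error vanishes uniformly over the surface. Each observed location carries a rescaled copy of one universal kernel. The kernel has a power-law tail, whose exponent β is proved to lie between 5.2 and 5.9. Away from the data the estimate has order $\lambda^{\beta/2-1}$, and its logarithm is a sum of Green functions and an interpolating spline. On closed surfaces, for $n$ independent observations from a bounded density, the same kernel describes the estimate in $L^1$ whenever $n^2\lambda\to0$. Exact thresholds follow for the degeneration of cross-validation under ties. One location repeated about $n^{1/3}$ times can drive least-squares cross-validation to $\lambda=0$, whereas fixed-bandwidth kernel estimators tolerate order $n^{1/2}$ repetitions.

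*Keywords:* differential regularization, undersmoothing, equivalent kernel, tied observations

## 1. Introduction

This work studies how a penalized likelihood density estimate over a surface collapses when its penalty is removed. Arnone et al. [2] estimate such a density by penalizing the squared Laplace–Beltrami operator of its logarithm. They motivate the penalty by noting that the likelihood alone would return point masses at the data. We ask what the estimate looks like on its way to those point masses. The answer has a practical consequence. The smoothing parameter in [2] is chosen by least-squares cross-validation, and recorded locations, such as epicenters, may coincide. Whether cross-validation then prefers the collapsed estimate depends on the shape of the collapse.

The asymptotic theory of logarithmic penalties concerns the opposite regime, where many observations are averaged; see Silverman [14], Gu and Qiu [10] and Ferraccioli et al. [9]. In particular, the consistency theorem of [2] requires $n^2\lambda\to\infty$. Recent work on likelihood sieves over manifolds [11] and on diffusion estimators over complex domains [13] also addresses large-sample accuracy. The equivalent variable kernel of Silverman [15] comes from a linearization, which is unavailable when each observation forms its own peak.

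Less is known for small λ. On the line, the first-order penalty on the square root of the density gives exponential splines [7], and Eggermont and LaRiccia [8] compare that estimator with the two-sided exponential kernel estimator. For kernel estimators, Silverman [16, Section 3.4.3] found a threshold on the number of tied pairs beyond which least-squares cross-validation degenerates; see also Chiu [4]. We know of no corresponding results for the estimator of [2].

Here we find its limit kernel, and prove that this kernel governs both fixed samples and, on closed surfaces, growing samples with $n^2\lambda\to0$. The tail exponent is not determined by scaling. It is selected by a nonlinear equation, and we enclose it through a power series with positive coefficients. We then show that the breakdown of least-squares cross-validation depends on third powers of the multiplicities, where the classical criterion involves second powers.

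The strategy of joining rescaled profiles to Green functions is borrowed from the analysis of Liouville-type equations. The fourth-order instances in [3, 5] are four-dimensional, have the opposite sign, and use explicit profiles. We also use the entropy dual of penalized likelihood; see Koenker and Mizera [12].

Section 2 recalls the estimator and introduces the kernel. Section 3 gives the limit theorems. Section 4 treats the selection of the smoothing parameter, and Section 5 examines two sources of ties. Section 6 discusses what remains open. The appendices contain the proofs of the theorems.

## 2. The estimator and its kernel

### 2.1. Model description

Let $\mathcal M$ be a smooth, compact, connected two-dimensional Riemannian manifold, either closed or with smooth boundary. Denote by $d$ its distance, by Δ its Laplace–Beltrami operator, and by $\|\cdot\|$ the $L^2$ norm. Let $V$ be the space of functions in $H^2(\mathcal M)$ with zero normal derivative on the boundary, if there is one.

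The observations $x_1,\dots,x_n$ lie in the interior of $\mathcal M$. We write their empirical measure as $\mu_n=\sum_{j=1}^Jp_j\delta_{\xi_j}$, with distinct locations $\xi_j$ and weights $p_j>0$. By [2, Theorem 1 and Lemma 1], for every $\lambda>0$ the functional

$$L(u)=-\int u\,d\mu_n+\int_{\mathcal M}e^u+\lambda\int_{\mathcal M}(\Delta u)^2$$

has a unique minimizer $\hat u$ in $V$, and $\hat f_\lambda=e^{\hat u}$ integrates to one. Setting $\varepsilon=\sqrt{2\lambda}$, we have

$$\varepsilon^2\int\Delta\hat u\,\Delta\phi+\int e^{\hat u}\phi=\sum_jp_j\phi(\xi_j)\qquad\text{for all }\phi\in V.\tag{1}$$

### 2.2. The limit kernel

Denote by $\Delta_0$ the Euclidean Laplacian, and consider one observation at the origin of the plane:

$$\mathcal L(U)=-U(0)+\int_{\mathbb R^2}e^U+\frac12\int_{\mathbb R^2}(\Delta_0U)^2 .$$

Radial functions are also written as functions of $r=|z|$.

**Theorem 1.** *The functional $\mathcal L$ has a unique minimizer $U$ among the radial functions in $H^2_{\rm loc}(\mathbb R^2)$ with square integrable Laplacian. It solves*

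$$\Delta_0^2U+e^U=\delta_0,\tag{2}$$

*and $K=e^U$ is a probability density, strictly decreasing in $r$. There are constants $\kappa>0$ and β such that*

$$K(r)=\kappa r^{-\beta}\big(1+O(r^{4-\beta})\big)\quad\text{as }r\to\infty,\qquad 5.2<\beta<5.9 .$$

*Moreover, $\rho:=K(0)^{-1}\int_{\mathbb R^2}K^2<1/2$.*

*Proof.* See Appendix A. □

The power law reflects the fact that $\log r$ is harmonic in the plane, so that a tail $r^{-\beta}$ costs no penalty. Appendix A gives a recursion from which β can be computed. A rough extrapolation of its first five terms suggests $\beta\approx5.4$; this value is not certified and is not used below.

## 3. Asymptotic properties as the penalty vanishes

### 3.1. A fixed sample

Let $G(\cdot,\xi)$ be the Green function with zero mean, defined by $-\Delta G(\cdot,\xi)=\delta_\xi-|\mathcal M|^{-1}$ and the Neumann condition. Set

$$W=2\pi\beta\sum_{j=1}^JG(\cdot,\xi_j)+S .$$

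Here $S$ is the element of $V$ with the smallest $\|\Delta S\|$ among those for which

$$\lim_{x\to\xi_j}\{W(x)+\beta\log d(x,\xi_j)\}=b_j:=\log\kappa+(2-\beta/2)\log p_j,\qquad j=1,\dots,J.$$

These conditions prescribe the values $S(\xi_j)$, so $S$ is an ordinary interpolating spline. Finally, put

$$\sigma_j=\varepsilon/\sqrt{p_j},\qquad \Theta(r)=r^\beta K(r)/\kappa .$$

**Theorem 2.** *For every fixed sample of interior points, as $\lambda\to0$,*

$$\hat f_\lambda(x)=(1+o(1))\;\varepsilon^{\beta-2}\,e^{W(x)}\prod_{j=1}^J\Theta\!\left(\frac{d(x,\xi_j)}{\sigma_j}\right)\tag{3}$$

*uniformly in $x\in\mathcal M$. At the points $\xi_j$, the right-hand side is defined by continuity.*

*Proof.* See Appendix B. □

Formula (3) has two simple regimes. Uniformly on any disc around $\xi_j$ whose radius tends to zero,

$$\hat f_\lambda(x)\sim p_j\sigma_j^{-2}K\big(d(x,\xi_j)/\sigma_j\big).\tag{4}$$

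Uniformly at a positive distance from the data,

$$\hat f_\lambda(x)\sim(2\lambda)^{\beta/2-1}e^{W(x)}.\tag{5}$$

The width of a peak is thus proportional to $p_j^{-1/2}$, as in the square root law of Abramson [1], and its height is proportional to $p_j^2$. Since $\beta>4$, a heavier location has a *lighter* tail, with amplitude proportional to $p_j^{2-\beta/2}$. Between the peaks, the tails multiply instead of adding. On the unit sphere, for instance,

$$e^{W(x)}=e^{S_0(x)}\prod_j|x-\xi_j|^{-\beta},$$

where $|\cdot|$ is the chordal distance and $S_0$ is the spherical spline [17] that interpolates the values $b_j+\beta\sum_{i\ne j}\log|\xi_i-\xi_j|$.

### 3.2. A growing sample

The next result covers the sequences with $n\lambda^{1/2}\to0$. The consistency theorem of [2] covers those with $n\lambda^{1/2}\to\infty$ and $\lambda\to0$.

**Theorem 3.** *Let $\mathcal M$ be closed, and let the observations be independent with a common bounded density. If $n^2\lambda\to0$ and $\sigma=\sqrt{2n\lambda}$, then*

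$$\mathbb E\int_{\mathcal M}\bigg|\hat f_\lambda(x)-\frac1{n\sigma^2}\sum_{i=1}^nK\Big(\frac{d(x,x_i)}\sigma\Big)\bigg|\,dx\longrightarrow0 .$$

*Proof.* See Appendix C. □

## 4. Selection of the smoothing parameter

Split the sample into $k\ge2$ nonempty folds. Let $\hat f_\lambda^{-l}$ be the estimate computed without fold $l$. Let $p_{lj}$ and $q_{lj}$ be the proportions of observations located at $\xi_j$, respectively in the training set and in fold $l$. Averaged over the folds, the criterion of [2, Section 4.2.1] is

$$\hat R(\lambda)=\frac1k\sum_l\Big\{\int(\hat f_\lambda^{-l})^2-2\sum_jq_{lj}\hat f_\lambda^{-l}(\xi_j)\Big\}.$$

We also consider the likelihood criterion

$$\hat C(\lambda)=-\frac1k\sum_l\sum_jq_{lj}\log\hat f_\lambda^{-l}(\xi_j).$$

Define

$$Q=\frac1k\sum_l\sum_jp_{lj}^2(\rho\,p_{lj}-2q_{lj}),\qquad T=\frac1k\sum_l\sum_{j:\,p_{lj}>0}q_{lj}.$$

Thus $T$ is the average proportion of validation points that coincide with a training point.

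**Theorem 4.** *For a fixed sample of interior points and fixed folds, as $\lambda\to0$,*

$$2\lambda\hat R(\lambda)\to K(0)\,Q,\qquad \hat C(\lambda)=\frac\beta2\Big(1-\frac2\beta-T\Big)\log\frac1\lambda+O(1).$$

*Hence $\hat R(\lambda)\to-\infty$ if $Q<0$, and $\hat R(\lambda)\to+\infty$ if $Q>0$. Likewise, $\hat C(\lambda)\to-\infty$ if $T>1-2/\beta$, and $\hat C(\lambda)\to+\infty$ if $T<1-2/\beta$. Both criteria are bounded on $[\lambda_0,\infty)$ for each $\lambda_0>0$.*

*Proof.* See Appendix D. □

When a criterion tends to $-\infty$, the selected λ tends to zero with the smallest candidate value. We then say that the criterion *degenerates*. By Theorem 1, the threshold $1-2/\beta$ for the likelihood criterion lies between 0.61 and 0.67, on every surface.

Theorem 4 also suggests a remedy. If coincident observations are always assigned to the same fold, then $Q>0$ and $T=0$, and neither criterion degenerates.

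For a kernel estimator with a single bandwidth, the same calculation gives $\sum_jp_{lj}(\rho'p_{lj}-2q_{lj})$ in place of the inner sum in $Q$, where $\rho'$ is the corresponding ratio for its kernel. This is the $k$-fold form of the criterion in [16]. The additional factor $p_{lj}$ in $Q$ comes from the narrowing of the heavier peaks.

## 5. Two sources of ties

In both corollaries, $k$ is fixed, the folds have equal sizes, and $\alpha=1-1/k$. The corollaries describe the sign of $Q$ in large samples.

### 5.1. One repeated location

**Corollary 1.** *Suppose that one location is observed $m$ times, that all the others are observed once, and that the folds are chosen uniformly at random. If $m/n^{1/3}\to t\in(0,\infty)$, then*

$$n^2Q\to\rho/\alpha^2-(2-\rho)t^3\quad\text{in probability}.$$

*Proof.* The count of the repeated location in each fold is hypergeometric, and equals $(1+o_P(1))m/k$. Both of its proportions are therefore $(1+o_P(1))m/n$, and it contributes $(\rho-2+o_P(1))m^3/n^3$ to $Q$. The other training points number $(1+o(1))\alpha n$, and each contributes $\rho/(\alpha n)^3$. □

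The critical multiplicity is thus $\{\rho n/((2-\rho)\alpha^2)\}^{1/3}$. For a kernel estimator with a single bandwidth it has order $n^{1/2}$.

The difference is visible at realistic sample sizes. For leave-one-out cross-validation, direct substitution gives

$$(n-1)^3Q\le\rho(m^3+n)-2(1-1/n)\,m(m-1)^2 .$$

Take $n=7715$, the size of the earthquake sample in [2]. Since $\rho<1/2$, fifteen coincident epicenters would make $Q$ negative. A Gaussian kernel, for which $\rho'=1/2$, would need 52. We make no claim about the ties actually present in that catalog.

### 5.2. Rounded coordinates

**Corollary 2.** *Let the observations be independent with a continuous density $f_0$, and let the folds be independent of the data. Partition $\mathcal M$ into cells of equal area $\delta_n$, whose diameters tend to zero uniformly, and record each observation at a fixed interior point of its cell. If $\alpha n\delta_n\to\theta\in(0,\infty)$, then*

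$$(\alpha n)^2Q\to\rho-(2-3\rho)\,\theta\int f_0^2-(2-\rho)\,\theta^2\int f_0^3\quad\text{in probability}.$$

*Proof.* Fix a fold. The training count $N_j$ and the validation count $N_j'$ of cell $j$ are independent binomial variables, with uniformly bounded means $\nu_j$ and $\nu_j/(k-1)$. Multiplied by $(\alpha n)^3$, the inner sum in $Q$ equals

$$\sum_j\{\rho N_j^3-2(k-1)N_j^2N_j'\}.$$

Its mean is $\sum_j\{\rho(\nu_j^3+3\nu_j^2+\nu_j)-2(\nu_j^3+\nu_j^2)\}+O(1)$. Its variance is $O(n)$ by the Efron–Stein inequality, because the counts of the two cells affected by resampling one observation have bounded moments. Finally, $(\alpha n)^{-1}\sum_j\nu_j^i\to\theta^{i-1}\int f_0^i$ for $i=1,2,3$. □

Since $\rho<1/2$, the limit decreases in θ and changes sign exactly once. It is negative whenever $\theta\int f_0^2+3\theta^2\int f_0^3\ge1$. The threshold for a kernel estimator does not involve $\int f_0^3$, a term that is large for strongly localized densities.

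## 6. Conclusions and future developments

A single kernel, with a power-law tail, describes the collapse of the estimator, and two of its constants decide when cross-validation degenerates. Several questions remain open. We have no closed form for β or ρ, and the borderline case $Q=0$ is not decided. The convergence in Theorem 2 is not claimed to be uniform over samples. The critical regime $n^2\lambda\asymp1$, where neighboring peaks interact, is not covered. Finally, a fixed finite element mesh cannot resolve peaks narrower than its elements, so the joint limit in λ and the mesh size requires a separate analysis.

## Appendix A. Proof of Theorem 1

The proof rests on two lemmas. In this appendix we use the variable $s=r^2$, in which $\Delta_0F=4(sF')'$ for radial $F$.

**Lemma 1.** *All the assertions of Theorem 1 hold, with the bounds on β replaced by $4<\beta<\infty$. The function $w=-\Delta_0U$ is positive and decreasing, with a logarithmic singularity at the origin. As $r\to\infty$,*

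$$w=O(r^{2-\beta}),\qquad \partial_rw=O(r^{1-\beta}),\qquad |\log\Theta|+r|\partial_r\log\Theta|=O(r^{4-\beta}).\tag{6}$$

*Moreover,*

$$U(0)=\int K\log K+\int w^2 .\tag{7}$$

*Proof.* Let $U$ be a radial competitor with $\mathcal L(U)<\infty$, such as $-2\log(1+r^2)$, and put $E=\int(\Delta_0U)^2$. From $2\pi r\,\partial_rU=\int_{|z|<r}\Delta_0U$ we get $|\partial_rU|\le(E/4\pi)^{1/2}$. Hence $\int e^U\ge8\pi^2e^{U(0)}/E$, and

$$\mathcal L(U)\ge-U(0)+2\sqrt2\,\pi\,e^{U(0)/2}+E/4 .$$

Along a minimizing sequence, $U(0)$, $E$ and the Lipschitz constants are therefore bounded. A subsequence converges locally uniformly, with weakly convergent Laplacians. By Fatou's lemma and weak lower semicontinuity, the limit is a minimizer. It is unique by strict convexity.

Variation by constants gives $\int K=1$. Compactly supported radial variations give (2), which extends to all test functions by averaging over rotations.

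Let $\bar F(s)=\pi\int_s^\infty K(s')\,ds'$ be the mass outside the disc of radius $\sqrt s$. Equation (2) reads $-sw'=\bar F/4\pi$. Thus $w$ decreases, and it tends to zero because it is square integrable. Therefore

$$w(s)=\frac14\int_s^\infty K(s')\log\frac{s'}s\,ds',\qquad c(s):=-sU'(s)=\frac14\int_0^sw .\tag{8}$$

In particular, $c$ is positive and increasing, and $K$ is strictly decreasing.

Suppose that $c\le2$ everywhere. Then $s^2K$ is bounded away from zero for $s\ge1$, and by (8) so is $sw$. This forces $c\to\infty$, a contradiction. Hence $c$ exceeds $2+a_0$ eventually, for some $a_0>0$. It follows that $K=O(s^{-2-a_0})$ and $w=O(s^{-1-a_0})$. Thus $c$ has a finite limit $2+a$ with $a>0$, and $2+a-c=O(s^{-a_0})$. Integration gives $K\sim\kappa s^{-2-a}$ for some $\kappa>0$.

Substituting this in (8) gives $w=O(s^{-1-a})$ and $2+a-c=O(s^{-a})$. This proves (6), with

$$\beta=4+2a .$$

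To obtain (7), multiply (2) by $U$ and integrate over large discs. The boundary terms vanish by (6).

Finally, $-U'=c/s$ is the average of $w/4$ over $(0,s)$, so $U$ is strictly convex in $s$. Consequently

$$\frac{\bar F(s)}{\pi K(s)}=\int_0^\infty e^{U(s+s')-U(s)}\,ds'$$

is strictly increasing, and $K<K(0)\bar F$ for $s>0$. Since $\int_{\mathbb R^2}K\bar F=1/2$, we obtain $\rho<1/2$. □

**Lemma 2.** *Let $a=\beta/2-2$. Define positive numbers $A_i,B_i$, for $i\ge1$, by*

$$(1+ia)A_i=\mathbf 1_{\{i=1\}}+(2+a)\sum_{j=1}^{i-1}\frac{jA_jB_{i-j}}{i-j+1},\qquad
(1+ia)B_i=A_i+(2+a)\sum_{j=1}^{i-1}\frac{jB_jB_{i-j}}{i-j+1}.$$

*Then*

$$\sum_{i\ge1}B_i=1,\qquad\sum_{i\ge1}\frac{B_i}{i+1}=\frac a{2+a}.\tag{9}$$

*Proof.* Put $t=\log s$ and $\zeta(t)=s^2K/16$. By (8),

$$\frac{dc}{dt}=\int_0^\infty\vartheta e^{-\vartheta}\zeta(t+\vartheta)\,d\vartheta,\qquad\frac{d\zeta}{dt}=(2-c)\zeta .$$

Since $c$ increases from $0$ to $2+a$, we have $\int\zeta\,dt=2+a$. Define

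$$I=\frac\zeta{2+a},\qquad y(t)=\int_t^\infty I,\qquad g_i(t)=\int_0^\infty\vartheta^{i-1}e^{-\vartheta}y(t+\vartheta)\,d\vartheta\quad(i=1,2).$$

Then $c=(2+a)(1-g_2)$. Regarded as functions of $y\in(0,1)$, these quantities satisfy

$$I'=a-(2+a)g_2,\qquad Ig_1'=y-g_1,\qquad Ig_2'=g_1-g_2,\tag{10}$$

with limiting values $I(0)=I(1)=0$ and $g_2(1)=1$. They are analytic on $(0,1)$, where $I>0$.

To see that they are analytic at $0$, put $h=I/y$ and $\gamma_i=g_i/y$. Denoting by a dot the derivative with respect to $\log y$, we have

$$\dot y=y,\qquad\dot h=a-h-(2+a)y\gamma_2,\qquad\dot\gamma_1=\frac{1-\gamma_1}h-\gamma_1,\qquad\dot\gamma_2=\frac{\gamma_1-\gamma_2}h-\gamma_2 .$$

As $t\to\infty$, ζ is asymptotic to a multiple of $e^{-at}$. The orbit therefore tends, as $\log y\to-\infty$, to the equilibrium $(0,a,(1+a)^{-1},(1+a)^{-2})$. The linearization there is triangular, with eigenvalues $1,-1,-1-1/a,-1-1/a$.

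We now use the unstable manifold theorem [6, Chapter 13]. At a hyperbolic equilibrium of an analytic vector field, the orbits that converge in backward time lie on an analytic manifold tangent to the unstable eigenspace. Here this manifold is a curve, which can be parametrized by $y$. Hence $I,g_1,g_2$ are analytic at $0$.

Matching coefficients in (10) gives $g_1=\sum A_iy^i$ and $g_2=\sum B_iy^i$ near $0$. By Pringsheim's theorem, a series with nonnegative coefficients and finite radius of convergence is singular at the positive end of its interval of convergence. The series for $g_2$ thus represents it on all of $[0,1)$. Letting $y\uparrow1$ gives the first identity in (9). Integrating the first equation of (10) over $(0,1)$ gives the second. □

It remains to bound β. The recursion gives

$$B_1=\frac1{(1+a)^2},\qquad B_2=\frac{(2+a)(2+3a)}{2(1+a)^4(1+2a)^2},$$

and both expressions decrease in $a>0$. In (9), the terms with $i\ge3$ of the second sum add up to at most $(1-B_1-B_2)/4$. Therefore

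$$\frac{B_1}2+\frac{B_2}3\le\frac a{2+a}\le\frac14+\frac{B_1}4+\frac{B_2}{12}.$$

At $a=0.6$, the left member exceeds $0.247$ and the middle one is below $0.231$. At $a=0.95$, the middle member exceeds $0.322$ and the right one is below $0.321$. The middle member increases in $a$ and the outer ones decrease. Hence $0.6<a<0.95$, that is, $5.2<\beta<5.9$. □

## Appendix B. Proof of Theorem 2

Put $|\phi|_\xi=\max_j|\phi(\xi_j)|$. For $\phi\in V$, elliptic regularity and the Sobolev embedding give

$$\|\phi\|_{H^2}+\|\phi\|_\infty\le C(\|\Delta\phi\|+|\phi|_\xi),\qquad|\phi(x)-\phi(x')|\le C\,d(x,x')^{1/2}\|\Delta\phi\| .\tag{11}$$

Near each $\xi_j$, choose an isothermal coordinate $z_j$ centered at $\xi_j$, with metric $\omega|dz_j|^2$. After a change of the form $z\mapsto c_1z+c_2z^2$, we may assume that $\omega=1+O(|z_j|^2)$. Then $\Delta=\omega^{-1}\Delta_0$ and $d(\cdot,\xi_j)=|z_j|(1+O(|z_j|^2))$.

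Fix $\eta\in(0,1)$. Constants $C$ do not depend on η or ε, while constants $C_\eta$ and the symbol $O_\eta$ may depend on η.

*Step 1: the outer function.* Let $\Delta W$ denote the Laplacian of $W$ off the data. It equals $\Delta S$ plus a constant, and so belongs to $L^2$. We have $\int\Delta\phi=0$ for $\phi\in V$. By the minimality of $S$, the functional $\phi\mapsto\int\Delta W\Delta\phi$ vanishes whenever $|\phi|_\xi=0$. Hence

$$\Big|\int\Delta W\Delta\phi\Big|\le C|\phi|_\xi\qquad\text{for all }\phi\in V.\tag{12}$$

Near $\xi_j$, the function $W-b_j+\beta\log|z_j|$ belongs to $H^2$ and vanishes at $\xi_j$. Any such function can be approximated in $H^2$ by functions that vanish in a neighborhood of $\xi_j$. Indeed, by smoothing it is enough to treat a smooth φ with $\phi(0)=0$. Let $\chi_0$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Then $\phi\,\chi_0(\log|z|/\log t)$ equals φ near $0$, and its squared $H^2$ norm is $O(1/|\log t|)$ as $t\downarrow0$. Subtracting it from φ gives the approximation.

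We can therefore choose $\delta>0$ and $W_\eta$ such that $W_\eta-W\in V$, $\|W_\eta-W\|_{H^2}\le\eta$, and

$$W_\eta=b_j-\beta\log|z_j|\qquad\text{on the disjoint interior discs }\{|z_j|<2\delta\}.$$

*Step 2: an approximate solution.* Let $\chi_j$ be a smooth cutoff, supported in $\{|z_j|<2\delta\}$ and equal to one on $D_j=\{|z_j|\le\delta\}$. Define

$$u^*=(\beta-2)\log\varepsilon+W_\eta+\sum_j\chi_j\log\Theta(|z_j|/\sigma_j).$$

By the choice of $b_j$, on $D_j$ this function equals

$$U_j(z_j)=\log(p_j/\sigma_j^2)+U(z_j/\sigma_j).$$

Thus $u^*\in V$. By (2), $\varepsilon^2\Delta_0^2U_j+e^{U_j}=p_j\delta_0$. For $\phi\in V$, consider the residual

$$\mathcal R(\phi)=\varepsilon^2\int\Delta u^*\Delta\phi+\int e^{u^*}\phi-\sum_jp_j\phi(\xi_j).$$

Outside the discs $D_j$, (6) gives $\Delta u^*=\Delta W_\eta+O_\eta(\varepsilon^{\beta-4})$ and $e^{u^*}=O_\eta(\varepsilon^{\beta-2})$. Since $\Delta W_\eta=0$ on the punctured discs, (12) shows that this region contributes at most

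$$C\varepsilon^2(|\phi|_\xi+\eta\|\Delta\phi\|)+C_\eta\varepsilon^{\beta-2}\|\phi\|_{H^2}.$$

The contribution of $D_j$ is

$$\varepsilon^2\int_{D_j}\omega^{-1}\Delta_0U_j\,\Delta_0\phi\,dz+\int_{D_j}\omega\,e^{U_j}\phi\,dz-p_j\phi(\xi_j).$$

If ω is replaced by $1$, Green's formula and the equation for $U_j$ leave only boundary terms. These are $O_\eta(\varepsilon^{\beta-2})\|\phi\|_{H^2}$, by (6) and the trace theorem.

The replacement changes the first integral term by at most

$$C\varepsilon^2\big\||z|^2\sigma_j^{-2}w(z/\sigma_j)\big\|_{L^2(\mathbb R^2)}\|\Delta\phi\|\le C\varepsilon^3\|\Delta\phi\| .$$

Here $|z|^2w$ is square integrable because $\beta>5$. By (11), the replacement changes the second term by at most

$$C\int_{\mathbb R^2}|z|^2e^{U_j}\big(|\phi|_\xi+|z|^{1/2}\|\Delta\phi\|\big)dz\le C\varepsilon^2|\phi|_\xi+C\varepsilon^{5/2}\|\Delta\phi\| .$$

Collecting these bounds and using (11), we obtain, for all sufficiently small ε,

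$$|\mathcal R(\phi)|\le\varepsilon^2\big(C\eta\|\Delta\phi\|+C_\eta|\phi|_\xi\big).\tag{13}$$

*Step 3: comparison.* Let $v=\hat u-u^*$. Taking $\phi=v$ in (1) and (13) gives

$$\varepsilon^2\|\Delta v\|^2+\int e^{u^*}v(e^v-1)\le\varepsilon^2\big(C\eta\|\Delta v\|+C_\eta|v|_\xi\big).\tag{14}$$

The integrand is nonnegative. By (11), the oscillation of $v$ on each disc $\{|z_j|\le\sigma_j\}$ is at most $C_1\varepsilon^{1/2}\|\Delta v\|$. We distinguish two cases.

If $|v|_\xi\le2C_1\varepsilon^{1/2}\|\Delta v\|$, then (14) yields $\|\Delta v\|\le C\eta+O_\eta(\varepsilon^{1/2})$. Hence also $|v|_\xi=O_\eta(\varepsilon^{1/2})$.

Otherwise, $|v|\ge|v|_\xi/2$ on one of these discs, and the mass of $e^{u^*}$ on that disc is bounded below by a positive constant. Since $t(e^t-1)\ge\frac12\min(|t|,t^2)$, (14) yields, for some $c_0>0$,

$$\tfrac12\varepsilon^2\|\Delta v\|^2+c_0\min(|v|_\xi,|v|_\xi^2)\le\varepsilon^2(C\eta^2+C_\eta|v|_\xi).$$

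For small ε, this gives first $|v|_\xi=O_\eta(\varepsilon)$, and then $\|\Delta v\|^2\le C\eta^2+O_\eta(\varepsilon)$.

In both cases, (11) shows that $\limsup_{\varepsilon\to0}\|\hat u-u^*\|_\infty\le C\eta$.

*Step 4: conclusion.* We compare $u^*$ with the logarithm of the expression in (3).

- The functions $W_\eta$ and $W$ differ by at most $C\eta$.
- Removing the cutoffs $\chi_j$ produces an error $O_\eta(\varepsilon^{\beta-4})$.
- Replacing $|z_j|$ by $d(\cdot,\xi_j)$ produces an error $O(\varepsilon)$. Indeed, their logarithms differ by $O(|z_j|^2)$, and $r|\partial_r\log\Theta|\le C\min(1,1/r)$.

Letting $\varepsilon\to0$ and then $\eta\to0$ proves (3). □

## Appendix C. Proof of Theorem 3

Let $f$ be a bounded probability density, and let $\psi\in L^2$ satisfy $2\lambda\Delta\psi=f-\mu_n$ in the sense of distributions. Substituting for $\mu_n$ in $L$ and completing the square gives

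$$L(\hat u)=\int f\log\frac f{\hat f_\lambda}+\lambda\|\Delta\hat u+\psi\|^2-\int f\log f+1-\lambda\|\psi\|^2 .$$

Hence, for every $u\in V$,

$$\int f\log\frac f{\hat f_\lambda}\le L(u)-1+\int f\log f+\lambda\|\psi\|^2 .\tag{15}$$

We construct $u$ and $(f,\psi)$ for which the right-hand side is small in expectation.

Put $\tau=n\sigma^2=2n^2\lambda\to0$. Around each $x_i$, take an isothermal coordinate $z_i$ normalized as in Appendix B. By recentering the charts of a finite atlas, we can make this choice depend measurably on $x_i$ alone, with uniform constants.

*The function $u$.* Let $R_n=\tau^{-1/4}$, so that $R_n\to\infty$ and $R_n\sigma\to0$. Let $0\le\chi\le1$ be smooth, equal to one on $[0,1]$ and to zero on $[2,\infty)$. Set

$$U_n(r)=\chi(r/R_n)\,\{U(r)-U(R_n)\}.$$

By (6), $\int(\Delta_0U_n)^2\le\int w^2+CR_n^{-2}$. Also, $U_n\le0$ for $r\ge R_n$.

Call $x_i$ *isolated* if no other observation is within distance $5R_n\sigma$ of it. Since the sampling density is bounded, $x_i$ fails to be isolated with probability $O(\tau^{1/2})$. Define

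$$u=-\log\tau+U(R_n)+\sum_{x_i\text{ isolated}}U_n(z_i/\sigma).$$

The terms of the sum have disjoint supports, and each support contains only one observation. Therefore

$$\mathbb E\int u\,d\mu_n=-\log\tau+U(0)+O(\tau^{1/2}\log R_n),$$

$$\int e^u\le1+o(1)+C\tau^{-1}R_n^{-\beta},\qquad\lambda\|\Delta u\|^2\le\frac12\int w^2+o(1).$$

Since $\beta>4$, we have $\tau^{-1}R_n^{-\beta}\to0$. Thus

$$\mathbb E\,L(u)-1\le\log\tau-U(0)+\frac12\int w^2+o(1).\tag{16}$$

*The pair $(f,\psi)$.* Fix $R>0$. Let $K^R$ be the restriction of $K$ to $\{|z|<R\}$, normalized to have mass one. Let $w^R$ be given by the first formula of (8), with $K^R$ in place of $K$. It is radially decreasing, has compact support, and solves $\Delta_0w^R=K^R-\delta_0$. By dominated convergence, as $R\to\infty$,

$$\int(w^R)^2\to\int w^2,\qquad\int K^R\log K^R\to\int K\log K .$$

Define

$$f_i=\omega^{-1}\sigma^{-2}K^R(z_i/\sigma),\qquad\psi_i=\sigma^{-2}w^R(z_i/\sigma),\qquad f=\frac1n\sum_if_i,\qquad\psi=\sum_i\psi_i .$$

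Each $f_i$ is a probability density on $\mathcal M$, and $\sigma^2\Delta\psi_i=f_i-\delta_{x_i}$. Thus $2\lambda\Delta\psi=f-\mu_n$.

As the sampling density is bounded, $\mathbb Ef_i(x)\le C_R$ and $\mathbb E\psi_i(x)\le C_R$ for all $x$. Independence gives

$$\lambda\,\mathbb E\|\psi\|^2\le\frac12\int(w^R)^2+o(1)+C_Rn^2\lambda .$$

Jensen's inequality, applied conditionally on $x_1$, gives

$$\mathbb E\int f\log f\le\mathbb E\int f_1\log\Big(\frac{f_1}n+C_R\Big)=-\log\tau+\int K^R\log K^R+o(1).$$

We insert these two bounds and (16) into (15). The terms $\log\tau$ cancel, and (7) shows that

$$\lim_{R\to\infty}\ \limsup_{\tau\to0}\ \mathbb E\int f\log\frac f{\hat f_\lambda}\le-U(0)+\int w^2+\int K\log K=0 .$$

By Pinsker's inequality, $\mathbb E\int|f-\hat f_\lambda|$ vanishes in the same iterated limit. Finally, comparing the summands one at a time, the $L^1$ distance between $f$ and the kernel estimator in the statement is at most $C\int_{|z|>R}K+o(1)$. □

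## Appendix D. Proof of Theorem 4

Apply Theorem 2 to each training set. If $p_{lj}>0$, then (4) gives

$$\hat f_\lambda^{-l}(\xi_j)\sim\frac{p_{lj}^2K(0)}{2\lambda}.$$

If $p_{lj}=0$, then (5) shows that $\hat f_\lambda^{-l}(\xi_j)$ is asymptotic to a positive multiple of $\lambda^{\beta/2-1}$. These two facts give

$$\hat C(\lambda)=\{(1-T)(\beta/2-1)-T\}\log(1/\lambda)+O(1),$$

which is the stated expansion.

By (3), outside the discs of a fixed small radius δ around the training locations, $\hat f_\lambda^{-l}$ is $O(\lambda^{\beta/2-1})$. On these discs, the relative error in (4) tends uniformly to zero as $\lambda\to0$ and then $\delta\to0$. Rescaling each disc gives

$$2\lambda\int(\hat f_\lambda^{-l})^2\to\sum_jp_{lj}^3\int K^2=\rho K(0)\sum_jp_{lj}^3 .$$

Together with the pointwise values above, this proves that $2\lambda\hat R(\lambda)\to K(0)Q$.

For the last assertion, compare $\hat u$ with the constant $-\log|\mathcal M|$. By Jensen's inequality, the mean of $\hat u$ does not exceed this constant. Thus (11) gives

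$$\lambda\|\Delta\hat u\|^2\le\int\hat u\,d\mu_n+\log|\mathcal M|\le C\|\Delta\hat u\| .$$

Since $\int e^{\hat u}=1$, it follows that $\|\hat u\|_\infty\le C(1+1/\lambda)$. The same bound holds for each training set, so both criteria are bounded on $[\lambda_0,\infty)$. □
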